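# Exact distribution-free minimax constants for VC-graph classes with diverging local entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the regression function of an i.i.d. sample of size $n$ belongs to a VC-graph class $\mathcal F$ of $[0,1]$-valued functions with dimension $V$. The law of the covariates is arbitrary and unknown. Let $H_n$ be the local entropy of $\mathcal F$ at resolution $n^{-1/2}$, maximized over that law. For Gaussian errors of variance $\sigma^2$, we prove that $n$ times the minimax squared $L_2$ risk of every such class equals $2\sigma^2H_n$, up to an error $\varepsilon H_n+C_{\varepsilon,\sigma}V\log(2V)$. The same holds for binary responses, with $\sigma^2=1/4$, if $\mathcal F$ is star-shaped about the constant $1/2$. In both cases the risk is determined to first order whenever $H_n/(V\log 2V)\to\infty$. For binary responses we also obtain a model selection oracle inequality whose remainder has this constant.

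## 1. Introduction

A predicted label is more useful when it comes with an estimate of the probability $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. The models used for $\eta$, such as neural networks, are often nonlinear VC-graph classes. The best accuracy that can be guaranteed for a model $\mathcal F$, with no assumption on the law $\mu$ of $X$, is
$$R_n(\mathcal F)=\inf_{\hat\eta}\ \sup_{\mu}\ \sup_{\eta\in\mathcal F}\ \mathbb E\|\hat\eta-\eta\|_\mu^2,\qquad \|h\|_\mu^2=\int h^2\,d\mu .$$
We study this quantity for binary responses and for Gaussian errors.

Our starting point is the note [S]. It proves oracle inequalities for penalized least squares with a remainder of order $V\log n/n$, and its purpose is to make the constants small. It also observes that the logarithm is superfluous for linear spaces. This raises the question of what the correct remainder is for a given class, constant included.

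Much is known up to multiplicative constants. The link between minimax rates and local entropy goes back to Le Cam (1973) and Birgé (1983); see also Yang and Barron (1999) and Prasadan and Neykov (2024). Rakhlin, Sridharan and Tsybakov (2017) obtain the general bound $V\log(en/V)/n$. Giné and Koltchinskii (2006) refine the logarithm using local envelopes. Zhivotovskiy and Hanneke (2016) use local entropy under the worst design for classification with bounded noise. For free-knot splines, both $\log\log n/n$ and $\log n/n$ occur (Shen, Han and Han, 2020).

Exact constants are known for special models, such as ellipsoids (Pinsker, 1980) and sparse vectors (Donoho, Johnstone, Hoch and Stern, 1992). We know of no earlier formula that gives the constant of an arbitrary VC-graph class.

Define
$$H_n(\mathcal F)=\sup\Big\{\log|G| :\ 1\le n\|f-g\|_\mu^2\le\log|G|\ \text{ for all distinct } f,g\in G\Big\},\tag{1.1}$$
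where the supremum is over finite sets $G\subset\mathcal F$ and probability measures $\mu$. Our main result, Corollary 3.4, is that for Gaussian errors and every $[0,1]$-valued VC-graph class,
$$\big|\,nR_n(\mathcal F)-2\sigma^2H_n(\mathcal F)\big|\le\varepsilon H_n(\mathcal F)+C_{\varepsilon,\sigma}V\log(2V).\tag{1.2}$$
The constant depends neither on $n$ nor on the class. Thus local entropy gives the risk itself to first order, provided $H_n/(V\log 2V)\to\infty$. No constant is identified when $H_n=O(V\log 2V)$.

For binary responses, the upper bound in (1.2) holds for every class with $\sigma^2=1/4$. The lower bound holds when $\mathcal F$ is *star-shaped about $1/2$*, meaning that $\frac12+\gamma(f-\frac12)\in\mathcal F$ for all $f\in\mathcal F$ and $\gamma\in[0,1]$. This covers the network sieves
$$\mathcal N_k=\Big\{x\mapsto\tfrac12+\sum_{i=1}^kc_i\,\psi(a_i\cdot x+b_i):\ (a_i,b_i)\in\mathbb R^{d+1},\ \sum_{i=1}^k|c_i|\le\tfrac12\Big\}\tag{1.3}$$
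with a threshold or logistic sigmoid $\psi$. For one threshold unit we find
$$nR_n\sim\tfrac12\log\log n\quad(d=1),\qquad nR_n\sim\tfrac12\lfloor d/2\rfloor\log n\quad(d\ge2).$$

Section 2 collects two lemmas, and Section 3 treats a single class. Section 4 gives an oracle inequality for binary responses and countably many models. Our estimators are not least squares estimators, and we make no claim about their computational cost.

The last section contains the main new tool. In a VC-graph class, every local packing has a subset of nearly the same entropy that, after a change of design, consists essentially of vectors with at most $V$ nonzero coordinates. This is why the constant $2\sigma^2$ of sparse estimation governs all these classes. The freedom to change the design is essential to the argument.

## 2. Preliminaries

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has law $\mu$ on a measurable space $\mathcal X$. Let $\eta:\mathcal X\to[0,1]$ be the regression function. In the *binary model*, $Y\in\{0,1\}$ and we set $\sigma^2=1/4$. In the *Gaussian model*, $Y-\eta(X)$ is $N(0,\sigma^2)$ and independent of $X$, with $\sigma>0$ known. In both models,
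$$\mathbb E\big[e^{t(Y-\eta(X))}\mid X\big]\le e^{\sigma^2t^2/2},\qquad t\in\mathbb R.\tag{2.1}$$

Throughout, $\mathcal F$ is a nonempty class of measurable functions $\mathcal X\to[0,1]$ whose subgraphs $\{(x,u):u<f(x)\}$ shatter no set of more than $V\ge1$ points. We write $H_n=H_n(\mathcal F)$ and $\omega=V\log(2V)$. As is customary, we take the measurability of suprema and selections for granted.

The symbol $C_0$ denotes numerical constants. The symbol $C$ denotes constants depending only on $\varepsilon\in(0,1)$ and $\sigma$, and on $\kappa$ where it appears. Both may change from line to line. In the proofs of the theorems it suffices to treat small $\varepsilon$ and to obtain a fixed multiple of $\varepsilon$ in its place.

For every probability measure $Q$, the covering numbers satisfy
$$N(u,\mathcal F,L_2(Q))\le(2/u)^{C_0V},\qquad 0<u\le1\tag{2.2}$$
(van der Vaart and Wellner, 1996, Theorem 2.6.7). In particular, the supremum in (1.1) is finite and attained.

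The two radii in (1.1) matter very little. The following lemma is proved in Section 5.

**Lemma 2.1.** *Let $K\ge1$, and let $G\subset\mathcal F$ be finite. Suppose that, for some $\mu$, we have $1/K\le n\|f-g\|_\mu^2\le K$ for all distinct $f,g\in G$. Then*
$$\log|G|\le(1+\varepsilon)H_n+C_0V\log(2KV/\varepsilon).$$

We next show that a small part of the sample yields a prior of complexity about $H_n$. Localizing a prior in this way is an idea of Catoni (2007).

Put $N=n+1$, fix $x_1,\dots,x_N$, and write $|h|^2=\sum_ih(x_i)^2$. Let $G$ be a maximal subset of $\mathcal F$ whose elements are at mutual $|\cdot|$-distance greater than one. Let $f^*$ be an element of $G$ closest to $\eta$, and put $\Delta=|f^*-\eta|^2$.

Take independent responses $Y_i$ at the points $x_i$. Independently, let $A\subset\{1,\dots,N\}$ either contain each index independently with probability $\alpha$, or be uniform among the sets of size $\alpha N$. With $\lambda=1/(1+4\sigma^2)$, define
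$$S_A(f)=\sum_{i\in A}(Y_i-f(x_i))^2,\qquad w(f)=\frac{e^{-\lambda S_A(f)}}{\sum_{g\in G}e^{-\lambda S_A(g)}},$$
and let $\tilde f$ minimize $S_A$ over $G$.

**Lemma 2.2.** *If $\alpha\ge\varepsilon/2$, then for every $\eta:\mathcal X\to[0,1]$,*
$$\max\Big\{\mathbb E\log\frac1{w(f^*)},\ \frac{\lambda\alpha}{32}\,\mathbb E|\tilde f-f^*|^2\Big\}\le\alpha\Delta+(1+\varepsilon)H_n+C\omega .$$

*Proof.* Put $b=\lambda\alpha/32$. For nonnegative numbers $\varphi_i$,
$$\mathbb E\prod_{i\in A}\varphi_i\le\exp\Big(\alpha\sum_i(\varphi_i-1)\Big).$$
This is immediate for independent inclusion. For uniform subsets it follows from Maclaurin's inequality.

Fix $f\in G$ and let $h_i=(f-\eta)(x_i)$. By (2.1),
$$\mathbb E\exp\big\{-\lambda(Y_i-f(x_i))^2+\lambda(Y_i-\eta(x_i))^2\big\}\le e^{-\lambda h_i^2/2}\le1-\lambda h_i^2/4 .$$
Since $|f-f^*|\le2|f-\eta|$, we obtain
$$\mathbb Ee^{-\lambda(S_A(f)-S_A(\eta))}\le e^{-\lambda\alpha|f-\eta|^2/4}\le e^{-2b|f-f^*|^2}.$$

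Both $\log(1/w(f^*))$ and $b|\tilde f-f^*|^2$ are at most
$$U=\log\sum_{f\in G}\exp\big\{b|f-f^*|^2-\lambda S_A(f)+\lambda S_A(f^*)\big\}.$$
As $\mathbb E[S_A(f^*)-S_A(\eta)]=\alpha\Delta$, Jensen's inequality gives
$$\mathbb EU\le\alpha\Delta+\log\sum_{f\in G}e^{-b|f-f^*|^2}.$$
Apply Lemma 2.1, with the empirical measure of the $x_i$ and $K=4j$, to the set of $f\in G$ with $|f-f^*|^2\le j$. The last sum is then at most
$$e^{(1+\varepsilon)H_n}\sum_{j\ge1}(8jV/\varepsilon)^{C_0V}e^{-b(j-1)}\le e^{(1+\varepsilon)H_n+C\omega}.$$
Here we used $j^qe^{-bj/2}\le(2q/b)^q$ with $q=C_0V$. ∎

## 3. The minimax risk

We begin with binary responses, where $\eta$ need not belong to the model. The estimator averages the predictions of the aggregating algorithm of Vovk (1990). Its prior is built from the covariates and the query point, as in Audibert (2009).

**Theorem 3.1.** *In the binary model there is, for each $\varepsilon\in(0,1)$, an estimator such that for all $\mu$ and all $\eta:\mathcal X\to[0,1]$,*
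$$\mathbb E\|\hat\eta-\eta\|_\mu^2\le(1+\varepsilon)\Big\{\inf_{f\in\mathcal F}\|f-\eta\|_\mu^2+\frac{H_n}{2n}\Big\}+\frac{C\omega}n .$$

*Proof.* The bound is trivial if $\varepsilon N<2$. Otherwise let $m=\lfloor\varepsilon N\rfloor$ and $\alpha=m/N\in[\varepsilon/2,\varepsilon]$.

To predict at $x$, construct $G$ from the points $X_1,\dots,X_n,x$, without reference to their order. Let $w_m$ be the weights of Lemma 2.2 with $A=\{1,\dots,m\}$. For $t>m$, define probability weights by
$$w_t(f)\propto w_{t-1}(f)\,e^{-2(Y_t-f(X_t))^2}.$$
Square loss on $[0,1]$ is 2-mixable (Vovk, 1990). This means that for each $x'$ there is $p_t(x')\in[0,1]$ with
$$(y-p_t(x'))^2\le-\tfrac12\log\sum_fw_t(f)e^{-2(y-f(x'))^2},\qquad y=0,1.$$
Set $\hat\eta(x)=(N-m)^{-1}\sum_{t=m}^np_t(x)$.

Let $(X_N,Y_N)$ be a new observation and take $x=X_N$. Choose $f^*$ without reference to the order of the covariates as well. Summing the last display gives
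$$\sum_{t=m}^n(Y_{t+1}-p_t(X_{t+1}))^2\le\sum_{t=m+1}^N(Y_t-f^*(X_t))^2+\frac12\log\frac1{w_m(f^*)}.\tag{3.1}$$

Exchanging observations $t+1$ and $N$ changes neither $G$ nor $w_t$. Moreover, $p_t$ depends only on the covariates and on $Y_1,\dots,Y_t$. Hence
$$\mathbb E(p_t-\eta)^2(X_N)=\mathbb E\big[(Y_{t+1}-p_t(X_{t+1}))^2-(Y_{t+1}-\eta(X_{t+1}))^2\big].$$
Given the unordered covariates, the first $m$ of them form a uniform subset. Convexity, (3.1) and Lemma 2.2 therefore yield
$$(N-m)\,\mathbb E\|\hat\eta-\eta\|_\mu^2\le(1-\alpha)\mathbb E\Delta+\tfrac12\big\{\alpha\,\mathbb E\Delta+(1+\varepsilon)H_n+C\omega\big\}.$$
Every $f\in\mathcal F$ is within distance one of $G$, so
$$\mathbb E\Delta\le(1+\varepsilon)N\|f-\eta\|_\mu^2+1+1/\varepsilon .$$
Divide by $N-m\ge(1-\varepsilon)N$ to finish. ∎

For Gaussian errors we first bound the error at the observed covariates, and then transfer the bound to new ones.

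**Theorem 3.2.** *In the Gaussian model, $nR_n(\mathcal F)\le(1+\varepsilon)\,2\sigma^2H_n+C\omega$.*

*Proof.* Take $\varepsilon\le1/4$ and fix $x_1,\dots,x_N$. Assign each index independently to $A$, $B$ or $D$, with probabilities $\varepsilon$, $\varepsilon$ and $1-2\varepsilon$. We claim that some rule $\hat\theta\in[0,1]^N$, based on this split and on the responses $Y_A,Y_D$, satisfies
$$\sup_{\eta\in\mathcal F}\ \frac1\varepsilon\,\mathbb E\sum_{i\in B}(\hat\theta_i-\eta(x_i))^2\le(1+C_0\varepsilon)\,2\sigma^2H_n+C\omega.\tag{3.2}$$

The claim implies the theorem. Given the sample and a query point, put the $N$ covariates in random order. Assign the query point to $B$, assign the others at random, and apply the rule. If the query point has law $\mu$, its position is uniform and independent of the ordered list. The risk is thus at most $1/N$ times the right side of (3.2). Averaging over the auxiliary randomness does not increase it.

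The parameter set in (3.2) is a bounded subset of $\mathbb R^N$, and the loss is bounded and convex. By the minimax theorem, it suffices to bound the Bayes risk for every finitely supported prior on $\mathcal F$.

Draw $\eta$ from such a prior, and draw $\eta'$ from the posterior given the split, $Y_A$ and $Y_D$. Put
$$\delta_i=\frac{\mathbf 1\{i\in B\}}{\varepsilon}-\frac{\mathbf 1\{i\in D\}}{1-2\varepsilon}.$$
The Bayes risk equals
$$\frac1{2\varepsilon}\mathbb E\sum_{i\in B}(\eta-\eta')^2(x_i)=\frac{1}{2(1-2\varepsilon)}\mathbb E\sum_{i\in D}(\eta-\eta')^2(x_i)+\frac12\mathbb E\sum_i\delta_i(\eta-\eta')^2(x_i).\tag{3.3}$$

Consider the first term on the right. In a Gaussian channel, mutual information is one half of the integral of the minimum mean squared error over signal-to-noise ratios in $[0,\sigma^{-2}]$ (Guo, Shamai and Verdú, 2005). That error is nonincreasing in the ratio, so
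$$\frac12\mathbb E\sum_{i\in D}(\eta-\eta')^2(x_i)\le2\sigma^2\,I(\eta;Y_D\mid\text{split},Y_A).$$
Let $P^D_f$ be the law of $Y_D$ under the regression function $f$. The weights $w$ depend only on $(A,Y_A)$, and $\Delta\le1$ because $\eta\in\mathcal F$. By Lemma 2.2, the information is at most
$$\mathbb E\,\mathrm{KL}\Big(P^D_\eta\,\Big\|\sum_fw(f)P^D_f\Big)\le\mathbb E\log\frac1{w(f^*)}+\frac1{2\sigma^2}\le(1+\varepsilon)H_n+C\omega .$$

For the second term, put $g=\eta-\tilde f$ and $g'=\eta'-\tilde f$. Given $A$, the $\delta_i$ are independent, centered, bounded by $1/\varepsilon$, and independent of $(\eta,Y_A)$. Thus $\mathbb E\sum_i\delta_ig(x_i)^2=0$. The same holds for $g'$, because $(\eta',\text{split},Y_A)$ and $(\eta,\text{split},Y_A)$ have the same law. Only the cross term remains, and
$$\Big|\mathbb E\sum_i\delta_ig(x_i)g'(x_i)\Big|\le\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\delta_ig(x_i)(f-\tilde f)(x_i)\Big|\le\frac{C_0\sqrt V}{\varepsilon}\,\mathbb E|g| .$$
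The last step is Dudley's entropy bound, applied conditionally on $(A,\eta,Y_A)$, with (2.2) for the measure $Q$ whose weights are proportional to $g(x_i)^2$.

Lemma 2.2 gives $\mathbb E|g|^2\le C(H_n+\omega)$. The second term in (3.3) is therefore at most
$$C\sqrt{V(H_n+\omega)}\le\varepsilon\sigma^2H_n+C\omega .$$
This proves (3.2). ∎

The lower bound rests on Theorem 5.1. The posterior calculation in its third step adapts the planting argument that Mossel, Niles-Weed, Sun and Zadik (2022) use for spread measures.

**Theorem 3.3.** *In the Gaussian model let $\tau=\sigma^2$. In the binary model suppose that all functions in $\mathcal F$ take values in $[\kappa,1-\kappa]$ with $\kappa>0$, and let $\tau=\kappa(1-\kappa)$. Then*
$$nR_n(\mathcal F)\ge(1-\varepsilon)\,2\tau H_n-C\omega .$$

*Proof.* Take $\varepsilon<1/10$. Let $P_u$ be the law of $Y$ given $\eta(X)=u$. There is an $s>0$, depending only on $\varepsilon$ and on $\sigma$ or $\kappa$, such that for all values $u,v$ of functions in $\mathcal F$,
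$$\mathrm{KL}(P_v\|P_u)\le\frac{(v-u)^2}{2\tau},\qquad\int\Big(\frac{dP_v}{dP_u}\Big)^sdP_v\le1+s(1+\varepsilon)\frac{(v-u)^2}{2\tau}.\tag{3.4}$$
In the Gaussian model the first bound is an equality, and the integral is $\exp\{s(1+s)(v-u)^2/(2\tau)\}$ with $|v-u|\le1$. In the binary model, expand both quantities in $v$ around $u$. Their first derivatives vanish at $u$. Their second derivatives are at most $1/\tau$ and $s(1+s)\kappa^{-s}/\tau$, respectively.

*Step 1: the prior.* Apply Theorem 5.1 to a set $G$ attaining $H_n$, with $L=C_1(V+H_n)$. Choose $C_1=C_1(\varepsilon,\tau)\ge2$ so large that
$$(2\tau H_n+1)/L\le\min(1,\tau\varepsilon^2).\tag{3.5}$$
We use the notation of that theorem.

We prune $\mathcal T$ so that every occurring prefix $(z_1,\dots,z_{j-1})$ has the same number $d_j$ of continuations $z_j$. Proceed from $j=k$ down to $j=1$. Group the prefixes of length $j-1$ by the dyadic range of their number of continuations. Keep the group with the most complete tuples, and trim the numbers of continuations to a common power of two. Each stage loses a factor of at most $2(1+\log_2|\mathcal T|)\le4L$. Consequently,
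$$\sum_j\log d_j\ge H_n-C_0V\log L\ge(1-\varepsilon)H_n-C\omega .$$

Let $T$ be uniform on the pruned family. Given its preceding coordinates, its $j$th coordinate is uniform on $d_j$ values. Hence, for any $I\subset\{1,\dots,k\}$ and any prescribed values $z_j$,
$$\mathbb P\{T_j=z_j\text{ for all }j\in I\}\le\prod_{j\in I}d_j^{-1}.\tag{3.6}$$

*Step 2: the design.* Put $\gamma=\varepsilon^3/(2V)$. Choose $h_0=C\log(2V)$ so that $\gamma^{-s}e^{-s\varepsilon h_0}\le\varepsilon/V$. Call $j$ *active* if $\log d_j\ge h_0$. Set $t_j=2\tau(1-2\varepsilon)\log d_j$ for active $j$, and $t_j=0$ otherwise. Then
$$t:=\sum_jt_j\ge(1-3\varepsilon)\,2\tau H_n-C\omega.\tag{3.7}$$

Let $Z$ equal $z\in J_j$ with probability $t_j/(na_z^2)$, and equal $0$ with the remaining probability. This is possible by Theorem 5.1(ii) and (3.5). Take $X=x_Z$ and $\eta=f_T$, and reveal the indices $Z_1,\dots,Z_n$ to the statistician. For the rest of the proof, $\|\cdot\|$ is the $L_2$ norm under the law of $Z$.

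We compare this experiment with an ideal one, whose regression functions are
$$\eta_T(z)=f_0(x_z)+a_z\mathbf 1\{z\in T\}\quad(z\in J),\qquad\eta_T(0)=f_{T_0}(x_0).$$
Here $T_0$ is a fixed tuple. Define $\eta_\emptyset$ in the same way, with the indicator removed. By Theorem 5.1(iv), all these values are values of functions in $\mathcal F$. By part (iii),
$$n\|f_T-\eta_T\|^2\le(2\tau H_n+1)/L.\tag{3.8}$$
Pinsker's inequality, (3.4) and (3.5) show that, for each $T$, the true and ideal laws of the sample are within $\varepsilon$ in total variation.

*Step 3: the ideal posterior.* The likelihood ratio of $\eta_T$ to $\eta_\emptyset$ is $\Lambda_T=\prod_{z\in T}\Lambda_z$, where
$$\Lambda_z=\prod_{i:Z_i=z}\frac{dP_{f_0(x_z)+a_z}}{dP_{f_0(x_z)}}(Y_i).$$
Let $\bar\Lambda$ be the prior average of $\Lambda_{T'}$. It is the marginal density of the data with respect to their law under $\eta_\emptyset$. Therefore $\mathbb P\{\bar\Lambda\le\varepsilon\}\le\varepsilon$.

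For active $j$, (3.4) gives
$$\mathbb E\big[\Lambda_{T_j}^s\mid T\big]\le e^{s(1+\varepsilon)t_j/(2\tau)}\le d_j^{\,s(1-\varepsilon)}.$$
By Markov's inequality and the choice of $h_0$, the event
$$\Omega=\{\Lambda_{T_j}\le\gamma d_j\text{ for all active }j\}$$
has probability at least $1-\varepsilon$.

Let $Q$ be the contribution to $\bar\Lambda$ of those $T'$ that share an active coordinate with $T$. Condition on $T$, on all $Z_i$, and on the responses with $Z_i\in T$. The conditional mean of $\Lambda_{T'}$ is then $\prod_{z\in T\cap T'}\Lambda_z$, and inactive coordinates contribute the factor one. By (3.6), on $\Omega$ the conditional mean of $Q$ is at most
$$\sum_{I\ne\emptyset}\gamma^{|I|}\le(1+\gamma)^V-1\le\varepsilon^3 .$$
Thus $Q\le\varepsilon^2$ and $\bar\Lambda>\varepsilon$ outside an event of probability $3\varepsilon$.

It follows that a posterior draw $T'$ shares an active coordinate with $T$ with probability $\mathbb E[Q/\bar\Lambda]\le4\varepsilon$. When it shares none, $\|\eta_T-\eta_{T'}\|^2=2t/n$. The ideal Bayes risk is therefore
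$$\tfrac12\,\mathbb E\|\eta_T-\eta_{T'}\|^2\ge(1-4\varepsilon)\,t/n .$$

*Step 4: return to the true experiment.* All $\eta_T$ lie in the ball of radius $\sqrt{t/n}$ about $\eta_\emptyset$. Projecting an estimator onto this ball does not increase its distance from $\eta_T$, and makes the loss at most $4t/n$. The total variation bound then shows that, in the true experiment, every estimator satisfies
$$\mathbb E\|\hat\eta-\eta_T\|^2\ge(1-8\varepsilon)\,t/n .$$
By (3.5), (3.8) and Minkowski's inequality,
$$n\,\mathbb E\|\hat\eta-f_T\|^2\ge(1-8\varepsilon)t-2\sqrt t\ge(1-9\varepsilon)t-1/\varepsilon .$$
Now use (3.7). ∎

Together, the three theorems give the main result.

**Corollary 3.4.** *Assume either the Gaussian model, or the binary model with $\mathcal F$ star-shaped about $1/2$. Then for all $n\ge1$ and $\varepsilon\in(0,1)$,*
$$|nR_n(\mathcal F)-2\sigma^2H_n|\le\varepsilon H_n+CV\log(2V).$$
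*In particular, $nR_n(\mathcal F)\sim2\sigma^2H_n$ along any sequence of classes and sample sizes with $\sigma$ fixed and $H_n/(V\log2V)\to\infty$.*

*Proof.* Only the binary lower bound remains. The class $\mathcal F'=\{\frac12+\varepsilon(f-\frac12):f\in\mathcal F\}$ is contained in $\mathcal F$. Theorem 3.3 applies to it with $\tau=(1-\varepsilon^2)/4$.

Shrink a set attaining $H_n(\mathcal F)$ in the same way, and apply Lemma 2.1 in $\mathcal F'$ with $K=H_n(\mathcal F)+\varepsilon^{-2}$. Since $C_0V\log K\le\varepsilon H_n(\mathcal F)+C\omega$, we get
$$H_n(\mathcal F')\ge(1-2\varepsilon)H_n(\mathcal F)-C\omega .$$
The result follows from $R_n(\mathcal F)\ge R_n(\mathcal F')$. ∎

**Remark.** Some condition is needed in the binary model. Indicators of half-planes produce noiseless labels, so $nR_n=O(1)$ (Haussler, Littlestone and Warmuth, 1994), although $H_n\to\infty$.

The order of the remainder cannot be improved either. For the class of all $[0,1]$-valued functions on $V$ points, cell averages give $nR_n=O(V)$. Packing a Euclidean ball of radius $\sqrt V/2$ gives $H_n\ge V\log(\sqrt V/2)$ for $V\ge30$ and large $n$.

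For classes of sets, the formula becomes a counting problem. Given a class $\mathcal C$ of VC dimension at most $V$, consider its incidence vectors on $n$ points, with repeated points allowed. Let $\phi_n$ be the largest possible number of these vectors within Hamming distance $2V$ of one of them.

**Corollary 3.5.** *Fix distinct $a,b\in[0,1]$, and let $\mathcal F=\{a+(b-a)\mathbf 1_S:S\in\mathcal C\}$. In the Gaussian model, if $\phi_n\to\infty$, then $nR_n(\mathcal F)\sim2\sigma^2\log\phi_n$.*

*Proof.* Lemma 2.1, applied with the empirical measure of the $n$ points, gives $\log\phi_n\le(1+\varepsilon)H_n+O(1)$.

Conversely, apply Theorem 5.1 to a set attaining $H_n$, with $L=2+V+H_n+(b-a)^{-2}$. Since the functions take only two values, $f_T(x_z)\ne f_0(x_z)$ exactly when $z\in T$, and all $f_T$ agree at $x_0$. Also $|J|\le n$, because $|a_z|\le1$. Complete the list $(x_z)_{z\in J}$ to $n$ points with copies of $x_0$. This shows that $|\mathcal T|\le\phi_n$, so $H_n\le\log\phi_n+O(\log(2+H_n))$. Apply Corollary 3.4. ∎

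**Corollary 3.6.** *Let $\mathcal N_1$ be the class (1.3) with one threshold unit on $\mathbb R^d$, where $d$ is fixed. In both models,*
$$nR_n(\mathcal N_1)\sim\begin{cases}2\sigma^2\log\log n,&d=1,\\[2pt]2\sigma^2\lfloor d/2\rfloor\log n,&d\ge2.\end{cases}$$

*Proof.* The class consists of the functions $\frac12+c\mathbf 1_S$, with $S$ a half-space and $|c|\le\frac12$. It is a VC-graph class and is star-shaped about $1/2$. It therefore suffices to evaluate $H_n$.

For $d\ge2$, take $n$ points on the moment curve. Any $\lfloor d/2\rfloor$ of them can be cut off by a half-space. Lemma 2.1, with $c=\frac12$, gives $H_n\ge(1-o(1))\lfloor d/2\rfloor\log n$.

For $d=1$, put mass $4^j/n$ at each integer $1\le j\le q=\lfloor\log_4n\rfloor-1$, and the remaining mass at $q+1$. Any two of the $q$ functions $\frac12+2^{-j}\mathbf 1\{x<j+\frac12\}$ satisfy $1\le n\|f-g\|_\mu^2\le6$. Hence $H_n\ge\log q$ for large $n$.

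For the upper bound, take $G$ attaining $H_n$. At most one of its members has $|c|<1/(2\sqrt n)$. At the cost of a factor $O(\log n)$, we may assume that all coefficients have the same sign and that $\gamma\le|c|\le2\gamma$ for some $\gamma$. Apply Theorem 5.1 with $L=\max(100,V,H_n)$. Write $(c_T,S_T)$ and $(c_0,S_0)$ for the parameters of $f_T$ and $f_0$. Note that $|a_z|\le2\gamma$.

If $x_z\in S_T\triangle S_0$, then $|f_T-f_0|(x_z)\ge|a_z|/2$, and so $z\in T$. Any other $z\in T$ has $x_z\in S_T\cap S_0$ and $|c_T-c_0|\ge0.9|a_z|$. In that case every $z'$ with $x_{z'}\in S_0$ and $|a_{z'}|\le|a_z|$ also belongs to $T$. These other indices therefore lie in a fixed set of size at most $V$. Hence $T$ is determined, up to $2^V$ choices, by the trace of $S_T\triangle S_0$ on the points $x_z$, and this trace has at most $V$ elements.

Choose an affine function $\ell_0$ that defines the trace of $S_0$ and vanishes at no $x_z$. The vectors $(x_z,1)/\ell_0(x_z)$ lie in a $d$-dimensional affine space. In that space, the traces of $S_T\triangle S_0$ are cut off by half-spaces. For fixed $V$ and $d$, at most $O(n^{\lfloor d/2\rfloor})$ subsets of size at most $V$ can be cut off from $n$ points in $\mathbb R^d$ (Clarkson and Shor, 1989). Thus
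$$H_n\le\lfloor d/2\rfloor\log n+\log\log n+O(\log(2+H_n)),$$
which matches the lower bounds. ∎

## 4. Model selection

We return to binary responses. Let $\mathcal F_1,\mathcal F_2,\dots$ be classes of $[0,1]$-valued functions with VC-graph dimensions at most $V_1,V_2,\dots$. They need not be nested. One estimator attains the bound of Theorem 3.1 for all of them, at a cost logarithmic in the index.

**Theorem 4.1.** *In the binary model there is, for each $\varepsilon\in(0,1)$, an estimator such that for all $\mu$ and all $\eta:\mathcal X\to[0,1]$,*
$$\mathbb E\|\hat\eta-\eta\|_\mu^2\le(1+\varepsilon)\inf_{k\ge1}\Big\{\inf_{f\in\mathcal F_k}\|f-\eta\|_\mu^2+\frac{H_n(\mathcal F_k)}{2n}+\frac{\log(k+1)+CV_k\log(2V_k)}n\Big\}.$$
*The constant $C$ depends only on $\varepsilon$.*

*Proof.* For each $k$, construct the set $G_k$ and the initial weights $w^{(k)}_m$ as in Theorem 3.1. Run the same algorithm on the disjoint union of the $G_k$, starting from the weights $w_m^{(k)}(f)/(k(k+1))$. These sum to one.

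For each $k$, inequality (3.1) holds for the element of $G_k$ closest to $\eta$, with the additional term $\frac12\log(k(k+1))\le\log(k+1)$. The rest of the proof is unchanged. ∎

Compared with [S], the factor $V_k\log n$ is replaced by $H_n(\mathcal F_k)$, up to a term that does not depend on $n$. For star-shaped models with diverging entropy, the coefficient $1/2$ cannot be lowered even by an estimator that is told the correct model.

**Corollary 4.2.** *In the binary model, suppose that every $\mathcal F_k$ is star-shaped about $1/2$ and that $H_n(\mathcal F_k)\to\infty$ for each $k$. Then one sequence of estimators satisfies, for every $k$,*
$$\sup_\mu\sup_{\eta\in\mathcal F_k}\mathbb E\|\hat\eta-\eta\|_\mu^2\sim R_n(\mathcal F_k)\sim\frac{H_n(\mathcal F_k)}{2n}.$$

*Proof.* By a diagonal argument, choose $\varepsilon_n\to0$ so slowly that the constant in Theorem 4.1 is $o(H_n(\mathcal F_k))$ for every $k$. Combine that theorem with Corollary 3.4. ∎

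## 5. A technical result

The following theorem turns a local packing into a family of sparse vectors. For $k=1$, the configuration is a real-valued analogue of the stars of Hanneke and Yang (2015). The proof uses the shifting technique of Alon (1983) and Frankl (1983). Its sampling steps are related to arguments for set systems by Clarkson and Shor (1989), Haussler (1995), and Dutta, Ezra and Ghosh (2016).

We identify a tuple with the set of its coordinates.

**Theorem 5.1.** *Let $G\subset\mathcal F$ be finite and nonempty, and let $L\ge\max(2,V,\log|G|)$. Suppose that, for some $\mu$,*
$$1/L\le n\|f-g\|_\mu^2\le L\quad\text{for all distinct }f,g\in G.$$
*Then there exist*

- *an integer $0\le k\le V$ and disjoint finite index sets $J_1,\dots,J_k$, with union $J$;*
- *points $x_z\in\mathcal X$ and numbers $a_z\ne0$ for $z\in J$, and one further point $x_0$;*
- *a family $\mathcal T\subset J_1\times\dots\times J_k$, and functions $f_0$ and $f_T$ $(T\in\mathcal T)$ in $G$;*

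*with the following properties.*

*(i) $|\mathcal T|\ge|G|\,L^{-C_0V}$.*

*(ii) $\sum_{z\in J}a_z^{-2}\le n/L$.*

*(iii) For all $T,T'\in\mathcal T$,*
$$\sum_{z\in J}\Big(\frac{(f_T-f_0)(x_z)}{a_z}-\mathbf 1\{z\in T\}\Big)^2\le\frac1L,\qquad n(f_T-f_{T'})^2(x_0)\le\frac1L .$$

*(iv) For each $z\in J$, some $f\in G$ has $f(x_z)=f_0(x_z)+a_z$.*

*Proof.* Replacing $L$ by $L^{10}$, we may assume that $L\ge1000$. Put $M=|G|$, fix $f_0\in G$, and write $g_f=f-f_0$. We shall discard functions in several stages, each of which retains a fraction at least $L^{-C_0V}$.

*Step 1: from functions to finite sets.* Let
$$\Gamma_f=\{(x,u):u<g_f(x)\}\ \triangle\ \{(x,u):u<0\}.$$
These sets have VC dimension at most $V$. Indeed, translating $u$ by $f_0(x)$ and taking the symmetric difference with a fixed set both preserve shattering. Also, $g_f(x)/u\ge1$ whenever $(x,u)\in\Gamma_f$ and $u\neq0$.

Let $F(x)=\max_{f\in G}|g_f(x)|$, so that $n\|F\|_\mu^2\le ML$. Put $\theta=(8ML^2)^{-1/2}$ and define the finite measure
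$$\nu(dx,du)=2n|u|\,\mathbf 1\{\theta F(x)\le|u|\le F(x)\}\,\mu(dx)\,du .$$
Since $\int_a^b2|u|\,du\ge(b-a)^2/2$ for $a<b$, distinct $f,f'\in G$ satisfy
$$\nu(\Gamma_f\triangle\Gamma_{f'})\ge\frac n2\|f-f'\|_\mu^2-2\theta^2n\|F\|_\mu^2\ge\frac1{4L}.$$

Let $\Pi$ be a Poisson process with intensity $16L^2\nu$, and write its points as $z=(x_z,u_z)$. The probability that two of the sets $\Gamma_f\cap\Pi$ coincide is at most $M^2e^{-4L}<1/2$. Since $\log(1/\theta)\le L$, every function $\varphi\ge0$ satisfies
$$\mathbb E\sum_{z\in\Pi}\frac{\varphi(x_z)}{u_z^2}\le64L^2n\log(1/\theta)\int\varphi\,d\mu\le64L^3n\int\varphi\,d\mu .$$
Apply Markov's inequality, at four times this bound, to $\varphi=1$ and to $\varphi=M^{-1}\sum_fg_f^2$. We obtain a realization of $\Pi$ in which the sets $\Gamma_f\cap\Pi$ are distinct and
$$\sum_{z\in\Pi}u_z^{-2}\le L^4n,\qquad\sum_{z\in\Pi}\frac{g_f(x_z)^2}{u_z^2}\le L^5.\tag{5.1}$$
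The second inequality holds for at least half of the functions. Discard the others.

*Step 2: at most $V$ points identify each function.* Consider the following operation on a family of distinct subsets of $\Pi$. Choose $z$, and delete it from each member for which the resulting set is not already in the family. This operation keeps the members distinct and creates no new shattered set (Alon, 1983; Frankl, 1983).

Repeat it until no deletion is possible. The final family is closed under taking subsets, so each of its members is shattered. Applied to the sets $\Gamma_f\cap\Pi$, this yields an injection
$$f\mapsto T_f\subset\Gamma_f\cap\Pi,\qquad|T_f|\le V .$$

By (5.1), at most $L^8$ points have $u_z^{-2}>n/L^4$. The intersection of $T_f$ with these points takes at most $(L^8+1)^V$ values. Keep the functions with the most frequent value, and remove this common intersection from their sets $T_f$. The map remains injective, and now $u_z^{-2}\le n/L^4$ for all $z\in T_f$.

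*Step 3: suppressing the other coordinates.* Order each $T_f$ arbitrarily. Independently for each $z\in\Pi$, assign each of the colors $1,\dots,V$ with probability $L^{-10}$, and otherwise leave $z$ uncolored. Call $f$ *good* if the $j$th element of $T_f$ receives color $j$ for every $j$, and
$$\sum_{z\notin T_f,\ z\text{ colored}}u_z^{-2}\le\frac{4n}{L^5},\qquad\sum_{z\notin T_f,\ z\text{ colored}}\frac{g_f(x_z)^2}{u_z^2}\le\frac4{L^4}.\tag{5.2}$$
A point is colored with probability at most $L^{-9}$. By (5.1) and Markov's inequality, (5.2) has probability at least $1/2$. It is independent of the colors on $T_f$. Each remaining function is therefore good with probability at least $L^{-10V}/2$.

Fix a coloring for which at least this fraction is good, and keep the good functions. Using any one of them, we find
$$\sum_{z\text{ colored}}u_z^{-2}\le\frac{4n}{L^5}+\frac{Vn}{L^4}\le\frac nL.\tag{5.3}$$

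*Step 4: equalizing the values.* Keep the functions with the most frequent size $k=|T_f|$. For $z\in T_f$, the ratio $g_f(x_z)/u_z$ lies in $[1,L^{5/2}]$. At the cost of a factor $L^{5V}$, we may assume that for each color these ratios lie in a single interval of length $L^{-2}$.

Since $n\|g_f\|_\mu^2\le L$, there is a point $x_0$ at which the average of $ng_f(x_0)^2$ over the remaining functions is at most $L$. At least half of them satisfy $ng_f(x_0)^2\le2L$. At the cost of a further factor $3L$, their values at $x_0$ lie in one interval of length $(nL)^{-1/2}$.

Let $\mathcal T$ consist of the tuples $T_f$ of the functions that are left, and let $f_T$ be the function corresponding to $T$. Let $J_j$ be the set of their $j$th coordinates. For each $z\in J$, choose a remaining $f$ with $z\in T_f$, and set $a_z=g_f(x_z)$.

Properties (i) and (iv) and the bound at $x_0$ hold by construction. Since $|a_z|\ge|u_z|$, property (ii) follows from (5.3). In the sum in (iii), each $z\in T$ contributes at most $L^{-4}$. By (5.2), the other indices together contribute at most $4L^{-4}$. The total is at most $1/L$. ∎

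*Proof of Lemma 2.1.* Apply Theorem 5.1 with $L=\max(100,K,V,\log|G|)$. Let $\mu'$ put mass $1/(na_z^2)$ at $x_z$ for each $z\in J$, and its remaining mass at $x_0$. Masses at coinciding points are added.

Distinct tuples satisfy $2\le|T\triangle T'|\le2V$. Hence, by (iii),
$$1\le(\sqrt2-0.2)^2\le n\|f_T-f_{T'}\|_{\mu'}^2\le(\sqrt{2V}+0.2)^2+0.01\le3V .$$
If $\log|\mathcal T|\ge3V$, the functions $f_T$ are admissible in (1.1). In all cases, then, $\log|\mathcal T|\le H_n+3V$, and (i) gives
$$\log|G|\le H_n+C_0V\log L .$$
If $L\ne\log|G|$, this proves the lemma. Otherwise use
$$C_0V\log L\le\frac\varepsilon2L+C_0V\log\frac{2C_0V}\varepsilon$$
and rearrange. ∎

## References

[S] The source note on least squares estimation of conditional probabilities and model selection over VC-graph classes. The available copy carries no title or author names.

Alon, N. (1983). On the density of sets of vectors. *Discrete Math.* 46.

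Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Ann. Statist.* 37.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification.* IMS.

Clarkson, K. and Shor, P. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.

Donoho, D., Johnstone, I., Hoch, J. and Stern, A. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. B* 54.

Dutta, K., Ezra, E. and Ghosh, A. (2016). Two proofs for shallow packings. *Discrete Comput. Geom.* 56.

Frankl, P. (1983). On the trace of finite sets. *J. Combin. Theory A* 34.

Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* 34.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

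Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *J. Mach. Learn. Res.* 16.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.

Haussler, D., Littlestone, N. and Warmuth, M. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.* 115.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. Preprint.

Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Prasadan, A. and Neykov, M. (2024). Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968.

Rakhlin, A., Sridharan, K. and Tsybakov, A. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23.

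Shen, Y., Han, Q. and Han, F. (2020). On a phase transition in general order spline regression. arXiv:2004.10922.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.

Vovk, V. (1990). Aggregating strategies. *Proc. Third Workshop on Computational Learning Theory.*

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

Zhivotovskiy, N. and Hanneke, S. (2016). Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922.
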